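# Many Products Can Hide a Random Coefficient: Sharp Rates for Logit Demand with Gaussian Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

With consumer-level data, random-coefficient logit models are often estimated with one fixed effect per product. I determine how the number of products limits what such data reveal about the variance $v$ of a normal random coefficient. There is one market with $J$ products and $N$ consumers, each making one choice. Demographics are $d$ independent standard normals, and their effect on taste is $s$-sparse with variance $r^2>0$. When product characteristics and qualities are independent Gaussian draws, so that the outside share vanishes as $J$ grows, the shortest valid confidence interval for $v$ has length

$$\sqrt{J^{\alpha}/N},\qquad \alpha=\min\left\{1,\ \frac{2}{2(r^2+v)+(1+v)^{-1}}\right\}.$$

This holds up to factors $J^{o(1)}$ and $\sqrt{\log N}$, provided that $N\ge J^\alpha$ and $s\log(dN)\le\sqrt{NJ^\alpha}$. If $N\ge J^{1+\alpha}$, the lower bound survives the addition of Gaussian prices, instruments and a known nondegenerate quality distribution. The loss disappears if characteristics come from a fixed truncated normal distribution. I also construct markets in which exponentially many consumers are needed to distinguish the model from a plain logit.

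Keywords: random coefficients, many products, minimax lower bounds, weak identification, demand estimation

## 1 Introduction

Researchers use the random-coefficient logit (RC-Logit) model of Berry et al. (1995) because it lets consumers substitute toward similar products. With one characteristic $x_j$, the utility of consumer $i$ from product $j$ is

$$U_{ij}=\delta_j+x_j\left(L_i'\Pi+\sqrt v\,\nu_i\right)+\varepsilon_{ij}. \tag{1.1}$$

Here $L_i$ contains demographics, $\nu_i$ is an unobserved standard normal taste, and $\varepsilon_{ij}$ is a logit error. The mean utility $\delta_j$ contains price and unobserved quality. When individual choices are observed, a common response to price endogeneity is to estimate every $\delta_j$ as a free parameter together with $(\Pi,v)$ (Berry, Levinsohn and Pakes, 2004; Goolsbee and Petrin, 2004).

Li (n.d.) studies this approach when both the number of demographics and the number of products grow, and finds in simulations that many demographics can make a random coefficient undetectable. Li's error bound for the regularized estimator is the usual sparse rate multiplied by $J$ (Corollary 1 there). Li's debiased estimator is root-$N$ consistent under conditions that include $J^3=o(\sqrt N)$ (Theorem 4 there). These results assume bounded covariates, choice probabilities of order at least $1/J$, and curvature that does not deteriorate with $J$. They leave open whether many products cause any real loss of information, and whether the curvature assumption can be dropped.

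In this paper, I show that many products can hide a random coefficient even when there is one demographic and it has a strong effect on taste. The reason is that the fixed effects can absorb a quadratic function of $x_j$. Adding such a function, and rescaling the taste coefficients, exchanges logit noise for taste dispersion. With a Gaussian continuum of products, this exchange leaves the distribution of choices unchanged. Along this direction, a finite market is informative only through its departures from that continuum.

The first contribution is a lower bound that measures these departures. With Gaussian demographics, characteristics and qualities, no procedure learns $v$ faster than $\sqrt{J^\alpha/N}$, up to a factor $J^{o(1)}$ (Theorem 1). The exponent has a phase transition. For moderate heterogeneity, $\alpha=1$, and the information comes from sampling irregularities among typical products. For large heterogeneity, $\alpha<1$, and the information comes from the fact that the product range ends.

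The second contribution is a confidence interval that attains this bound in both phases, up to $J^{o(1)}\sqrt{\log N}$ and an additive term for selecting demographics (Theorem 2). Given Gaussian demographics, it has finite-sample coverage for every list of products and every vector of fixed effects. For truncated normal characteristics, its length bound does not depend on $J$.

The third contribution is a pair of explicit markets (Theorem 3). In the first, detecting the random coefficient requires a sample that is exponential in $J$. The second has bounded covariates and choice probabilities of order $1/J$, as Li assumes, and a characteristic with variance of order $1/\log J$. It requires a sample larger than every power of $J$.

**Related literature** Berry and Haile (2024) establish nonparametric identification of demand from micro data. Grieco et al. (2025) combine the consumer likelihood with product-level restrictions. Their estimator adapts to weak micro identification, which arises when demographics barely move tastes. In my setting $\|\Pi\|_2$ is fixed and positive, and the weakness comes from the product list. Berry, Linton and Pakes (2004) and Armstrong (2016) study many-product asymptotics for estimators based on market shares and instruments. Ketz (2019) studies the singularity of the standard-deviation parameterization at zero, which I avoid by working with the variance. I know of no earlier result giving the optimal dependence on $J$ for a taste variance estimated from individual choices.

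Several ingredients come from elsewhere. The continuum is the continuous logit of Ben-Akiva et al. (1985), and its failure of identification under normality parallels Reiersøl (1950). The logit denominator with Gaussian characteristics is the partition function of Derrida's (1981) random energy model, whose fluctuations have a phase transition of their own (Bovier et al., 2002). The statistic in Lemma 3 is a version of the sufficient statistic of Stefanski and Carroll (1987) for Gaussian measurement error. Goldszmidt et al. (2026) use the underlying exponential tilting to study elasticities. Conditioning on unordered pairs follows Kalbfleisch (1978) and Liang and Qin (2000), and the index estimator follows Brillinger (1982). Wu and Verdú (2010) and Wu and Yang (2020) use Gaussian quadrature to build nearly indistinguishable mixtures.

**Structure of the paper** Section 2 sets up the model. Section 3 gives the lower bound, and Section 4 the matching interval. Section 5 constructs the two explicit markets. Section 6 concludes. Proofs are in the appendices.

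**Notations** The $N(0,q)$ density is $\phi_q$, and $\phi=\phi_1$. Convolution is $*$, with $\phi_0*f=f$. Total variation distance is $\mathrm{TV}$. I write

$$S=r^2+v,\qquad V=1+v,\qquad \Lambda=\sqrt{2\log J},\qquad \bar x=\max\{1,\max_j|x_j|\}.$$

Positive constants $c,C$ may change between lines and never depend on $(N,J,d,s)$. The relation $A\lesssim A'$ means $A\le e^{C\Lambda}A'$ for large $J$. Note that $e^{C\Lambda}=J^{o(1)}$.

## 2 RC-Logit Model with Product Fixed Effects

### 2.1 Setting

The alternatives are $j=0,\dots,J$, with $x_0=\delta_0=0$. Let $\theta=(\delta,\Pi,v)$ and $Z(b)=\sum_{j=0}^Je^{\delta_j+x_jb}$. The choice probabilities implied by (1.1) are

$$p_j(L;\theta)=\mathbb E_\nu\left[\frac{e^{\delta_j+x_jb}}{Z(b)}\right],\qquad b=L'\Pi+\sqrt v\,\nu .$$

The researcher observes the $x_j$ and $N\ge2$ independent pairs $(L_i,Y_i)$, where $Y_i$ is the chosen alternative. The law of these pairs is $P_\theta^N$.

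**Assumption 1** (Demographics and Parameters). *$L_i\sim N(0,I_d)$. For known $s\ge1$ and a known constant $B>1$, the parameter space is*

$$\Theta=\{\theta:\ \delta\in\mathbb R^J,\ \|\Pi\|_0\le s,\ B^{-1}\le\|\Pi\|_2\le B,\ 0\le v\le B\}.$$

*The true values $r=\|\Pi\|_2\in(B^{-1},B)$ and $v\in[0,B)$ are fixed.*

The boundary case $v=0$ is included.

**Assumption 2** (Gaussian Market). *For $j\ge1$, the $x_j$ are i.i.d. $N(0,1)$ and $\delta_j=\beta x_j+\xi_j$. The $\xi_j$ are i.i.d. $N(\mu,\omega^2)$ and independent of the $x_j$. The constants $\beta$, $\mu$ and $\omega\ge0$ are fixed.*

The term $\xi_j$ collects the intercept, the price effect and unobserved quality. Since $\mu$ is fixed, the outside share vanishes as $J\to\infty$, as it does in Li's asymptotics. I say that a statement holds *in typical markets* if it holds on a set of $(x_j,\xi_j)_{j\le J}$ whose probability tends to one as $J\to\infty$. These sets will not depend on $N$, $d$, $s$ or the direction of $\Pi$.

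### 2.2 Exchanging Logit Noise for Taste Dispersion

The following identity holds in every market.

**Lemma 1** (Ideal-Point Form). *Fix $\theta$, $\beta\in\mathbb R$ and $A>0$. Define*

$$a_j=\frac{Ae^{\delta_j-\beta x_j}}{\phi(x_j)},\qquad W_q(u)=\sum_{j=0}^Ja_j\phi_q(x_j-u).$$

*For $0<q\le V$, let $\theta_q$ have components*

$$\delta_{q,j}=\delta_j+(q^{-1}-1)(\beta x_j-x_j^2/2),\qquad \Pi_q=\Pi/q,\qquad v_q=(V-q)/q^2 .$$

*Then, with $t=\beta+L'\Pi$, $\tau_q=q(V-q)/V$ and $m_q=t+(1-q/V)(x_j-t)$,*

$$p_j(L;\theta_q)=a_j\,\phi_V(x_j-t)\,\big(\phi_{\tau_q}*W_q^{-1}\big)(m_q). \tag{2.1}$$

The path passes through $\theta_1=\theta$ and ends at the plain logit $\theta_V$. Only the last factor in (2.1) depends on $q$. If the masses $a_j$ at the points $x_j$ are replaced by Lebesgue measure, then $W_q\equiv1$, and the chosen characteristic is $N(t,V)$ for every $q$.

These models nevertheless differ economically. In the continuum, two choices by one consumer with fresh logit errors have correlation $1-q/V$ given $L$. The joint probabilities of two such choices give the cross-derivatives of demand with respect to mean utilities. Thus $q$ governs how strongly consumers substitute toward similar products.

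## 3 Lower Bounds

Under Assumption 2, I apply Lemma 1 with $A=1/(J\,\mathbb Ee^{\xi_1})$. The expected total mass $\sum a_j$ of the inside products in an interval then equals its length. The error in this approximation is described by

$$g(y)=\min\{1,e^{(y^2-\Lambda^2)/4}\},\qquad G_q=\phi_q*g .$$

The function $g$ rises from $J^{-1/2}$ at the center of the market to one at its edges $\pm\Lambda$.

**Lemma 2** (Distance from the Continuum). *Under Assumption 2, the following hold in typical markets.*

1. *$\max_j|x_j|\le\Lambda$, and $\sum_{x_j\in I}a_j\lesssim1$ for every unit interval $I$.*
2. *$|\partial_u^l(W_q(u)-1)|\lesssim G_q(u)$ for all $u\in\mathbb R$, $q\in[1/2,2]$ and $0\le l\le5$.*
3. *$W_1(u)\gtrsim\phi\big((|u|-\Lambda)_++1\big)$ for all $u\in\mathbb R$.*

Define

$$\alpha_0=\frac{2}{2S+1/V},\qquad \alpha=\min\{1,\alpha_0\}.$$

**Theorem 1** (Lower Bound). *Under Assumptions 1 and 2, there is a constant $C$ such that the following holds in typical markets. For every $N$, $d$ and $s$, there is $\theta'\in\Theta$ with $\|\delta'-\delta\|_\infty+\|\Pi'-\Pi\|_2\le e^{-\Lambda}$,*

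$$v'-v\ \ge\ \Delta:=e^{-C\Lambda}\min\left\{1,\sqrt{J^\alpha/N}\right\}\qquad\text{and}\qquad \mathrm{TV}(P_\theta^N,P_{\theta'}^N)\le e^{-\Lambda}.$$

*Consequently, an interval for $v$ with coverage at least $0.95$ throughout $\Theta$ has length at least $\Delta$ with $P_\theta^N$-probability at least $0.9-e^{-\Lambda}$. Every estimator errs by at least $\Delta/2$ with probability at least $(1-e^{-\Lambda})/2$ under one of $\theta$ and $\theta'$.*

The proof shows that the Fisher information of one consumer along $\theta_q$, near $q=1$, is at most $J^{-\alpha+o(1)}$. At the plain logit, $\alpha=\min\{1,2/(1+2r^2)\}$, so the transition occurs at $r^2=1/2$.

The alternative $\theta'$ adds a small quadratic function of $x_j$ to quality. A researcher who knows that quality is independent of $x_j$ can test for that term, but has only $J$ products with which to do so.

**Corollary 1** (Product-Level Information). *Under Assumptions 1 and 2, suppose that a vector $P_j$ of prices and instruments is also observed. Let the $(P_j,\xi_j)$ be i.i.d. and independent of the $x_j$, with a fixed, known, jointly Gaussian law and $\mathrm{Var}(\xi_j\mid P_j)>0$. The only unknowns are then $(\beta,\Pi,v)$. For any sequence $N=N_J$, there are alternatives $(\beta',\Pi',v')$ with*

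$$v'-v\ge e^{-C\Lambda}\left(J+N/J^\alpha\right)^{-1/2}$$

*such that the total variation distance between the laws of all observed data tends to zero as $J\to\infty$.*

Thus root-$N$ estimation is impossible, even in this fully specified model, when $J\asymp N^a$ for some $0<a<1$. If $\alpha=1$ and $J\asymp\sqrt N$, no estimator improves uniformly on $N^{-1/4-o(1)}$. For $N\ge J^{1+\alpha}$, the bound has the same order as in Theorem 1.

## 4 A Confidence Interval That Attains the Bound

The construction begins with a scalar demographic.

**Lemma 3** (Removing the Random Coefficient). *Suppose that $z\sim N(0,1)$ and $b=rz+\sqrt v\,\nu$, with $r>0$. Let $K=\log(\phi_v*Z^{-1})$. In any market, the joint density of $(Y,z)$ is*

$$p(j,z)=e^{\delta_j+vx_j^2/2}\,\phi(z)\exp\{rx_jz+K(rz+vx_j)\}, \tag{4.1}$$

*and $|K'|\le\bar x$, $|K''|\le\bar x^2$. If $k=v/r$ and $y=z+kx_Y$, the law of $Y$ given $y$ is a plain logit with product intercepts and coefficient $k+r$ on $x_jy$.*

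Take two consumers and condition on their products and on the unordered pair of their $y$ values. The intercepts and the function $K$ cancel from the probability that the first consumer has the larger $y$. This gives an exact test of any candidate $(k,r)$. Algorithm 1 inverts such tests on windows at many scales and locations.

Write $X_i=x_{Y_i}$, $n=\lfloor N/2\rfloor$ and $\Psi(t)=1/(1+e^{-t})$. Let $C_0$ be a sufficiently large absolute constant.

**Algorithm 1** Pairwise Confidence Interval for $v$

1. Compute $n^{-1}\sum_{i\le n}X_iL_i$, and let $\hat\eta$ retain its $s$ largest coordinates in absolute value. Set $\hat\epsilon=C_0\bar x\sqrt{s\log(dN)/N}/\|\hat\eta\|_2$. If $\hat\epsilon>1/2$, report $[0,B]$. Otherwise set $z_i=L_i'\hat\eta/\|\hat\eta\|_2$ for $i>n$, and use only these consumers below.
2. A *candidate* is a point $(k',r')$ of the grid on $[0,4B^3]\times[0,B]$ with mesh $1/(2B^2\bar x^2N)$. A *window* consists of a width $w=2^{-l}\in[N^{-1/2},1]$, with $l$ an integer, and positions $x^\circ,y^\circ\in w\mathbb Z\cap[-N,N]$. Let $\lambda=\log(4NH)$, where $H$ is the number of candidate–window combinations.
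3. For each combination, set $y_i=z_i+k'X_i$ and keep the consumers with $y_i\in[y^\circ,y^\circ+w)$. In order of their indices, match those with $X_i\in[x^\circ+2w,x^\circ+3w)$ to those with $X_{i'}\in[x^\circ,x^\circ+w)$, until one group runs out. For the resulting $M$ pairs, compute
$$T=\sum_{(i,i')}\Big[1\{y_i>y_{i'}\}-\Psi\big((k'+r')(X_i-X_{i'})|y_i-y_{i'}|\big)\Big].$$
Discard a candidate if $|T|>\sqrt{2M\lambda}+1$ in any window.
4. Taking extrema over the surviving candidates, report
$$\mathcal C=\big[\min k'r'-B^2\hat\epsilon^2-3B/N,\ \max k'r'+3B/N\big]\cap[0,B].$$
If none survives, report $\{0\}$.

**Theorem 2** (Coverage and Length). *Let Assumption 1 hold.*

*(a) For every list of characteristics and every $\theta\in\Theta$, $P_\theta^N(v\in\mathcal C)\ge1-2/N$.*

*(b) Under Assumption 2, in typical markets and for every $N$, $d$ and $s$, with probability at least $1-2/N$,*

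$$\mathrm{length}(\mathcal C)\le e^{C\Lambda}\left(\sqrt{\frac{J^\alpha\log N}{N}}+\frac{s\log(dN)}{N}\right).$$

*(c) In Assumption 2, replace the law of $x_j$ by a fixed, compactly supported law with a density that is bounded away from zero on some interval. Then (b) holds with $e^{C\Lambda}$ replaced by $C$ and $J^\alpha$ replaced by $1$.*

Theorems 1 and 2 determine the optimal power of $J$ whenever $N\ge J^\alpha$ and $s\log(dN)\le\sqrt{NJ^\alpha}$. In that range, products rather than demographics determine the rate. The algorithm does not need to know which phase applies.

Part (c) shows that bounded support is a substantive assumption. Li's simulations draw characteristics from a normal distribution truncated at $\pm3$. Under that law there is no asymptotic loss from $J$, while removing the truncation costs $J^{\alpha/2+o(1)}$. The distinction emerges slowly, since a Gaussian market with 100 products respects the truncation with probability about $0.76$.

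## 5 Markets with Almost No Information

Particular markets can be far less informative than typical ones. The $n$-point Gauss–Hermite rule is the distribution on $n$ points that matches the first $2n-1$ moments of $N(0,1)$.

**Theorem 3** (Undetectable Random Coefficients). *Fix $r,v>0$.*

*(a) Let $J$ be even, $L\sim N(0,I_d)$ and $\|\Pi\|_2=r$. Let $x_0=0,x_1,\dots,x_J$ be the nodes of the $(J+1)$-point Gauss–Hermite rule, with weights $\gamma_j$, and set $\delta_j=\log(\gamma_j/\gamma_0)$. There is a parameter $\theta'$ with $v'=0$ such that*

$$\mathrm{TV}(P_\theta^N,P_{\theta'}^N)\le N\left(\frac{S}{1+S}\right)^{J+1}.$$

*(b) Let $L$ have any distribution with $|L'\Pi|\le r$. For all large $J$, there are characteristics $x_j\in[-1,1]$ with variance across products at least $c/\log J$, mean utilities $\delta$, and a parameter $\theta'$ with $v'=0$, such that all choice probabilities under $\theta$ and $\theta'$ lie in $[c/J,C/J]$ and*

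$$\mathrm{TV}(P_\theta^N,P_{\theta'}^N)\le NJ^{-c\log\log J}.$$

**Example 1.** In (a), take 20 products and $r^2=v=1/2$, so that half of the taste variance is unobserved. With 100,000 consumers, the bound is $10^5/2^{21}<0.048$. Every test of $v=0$ that has level 5% for all $(\delta,\Pi)$ therefore has power below 10%.

The extreme products in (a) have very small shares, and part (b) removes this feature. With bounded $L$, it satisfies the three numbered conditions of Li's Assumption 4. Yet no estimator of $v$ is uniformly consistent if $N$ is polynomial in $J$. So the curvature condition in Li's Assumption 5 cannot be dropped at the price of any fixed power of $J$, even if the variance of the characteristic is required to be at least $c/\log J$.

## 6 Conclusion

With product fixed effects, the cost of many products depends on the shape of the product distribution. In the model studied here, it is a constant for truncated normal characteristics, $J^{\alpha/2+o(1)}$ for normal characteristics, and at least exponential in $J$ for a quadrature market. These results do not contradict Li's theorems. They mark limits on any extension that dispenses with the curvature assumption.

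The analysis covers one market, one random coefficient and one choice per consumer. The sharp rate also uses Gaussian demographics and a vanishing outside share. I do not determine the $J^{o(1)}$ and logarithmic factors, and I do not claim that the term $s\log(dN)/N$ is optimal. Algorithm 1 is designed to establish the rate, and I have not evaluated it numerically.

## References

Abramowitz, M., and I. A. Stegun 1964. *Handbook of Mathematical Functions*. National Bureau of Standards.

Armstrong, T. B. 2016. "Large Market Asymptotics for Differentiated Product Demand Estimators with Economic Models of Supply." *Econometrica* 84 (5).

Ben-Akiva, M., N. Litinas, and K. Tsunokawa 1985. "Continuous Spatial Choice: The Continuous Logit Model and Distributions of Trips and Urban Densities." *Transportation Research A* 19 (2).

Berry, S., and P. Haile 2024. "Nonparametric Identification of Differentiated Products Demand Using Micro Data." *Econometrica* 92 (4).

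Berry, S., J. Levinsohn, and A. Pakes 1995. "Automobile Prices in Market Equilibrium." *Econometrica* 63 (4).

Berry, S., J. Levinsohn, and A. Pakes 2004. "Differentiated Products Demand Systems from a Combination of Micro and Macro Data: The New Car Market." *Journal of Political Economy* 112 (1).

Berry, S., O. Linton, and A. Pakes 2004. "Limit Theorems for Estimating the Parameters of Differentiated Product Demand Systems." *Review of Economic Studies* 71 (3).

Bovier, A., I. Kurkova, and M. Löwe 2002. "Fluctuations of the Free Energy in the REM and the p-Spin SK Models." *Annals of Probability* 30 (2).

Brillinger, D. R. 1982. "A Generalized Linear Model with 'Gaussian' Regressor Variables." In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Derrida, B. 1981. "Random-Energy Model: An Exactly Solvable Model of Disordered Systems." *Physical Review B* 24 (5).

Goldszmidt, A., L. Henry de Frahan, J. A. List, M. Mogstad, I. Muir, and A. Torgovitsky 2026. "Price Elasticities in Mixed Logit Demand Models." arXiv:2612.38142.

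Goolsbee, A., and A. Petrin 2004. "The Consumer Gains from Direct Broadcast Satellites and the Competition with Cable TV." *Econometrica* 72 (2).

Grieco, P., C. Murry, J. Pinkse, and S. Sagl 2025. "Optimal Estimation of Discrete Choice Demand Models with Consumer and Product Data." NBER Working Paper 33397.

Kalbfleisch, J. D. 1978. "Likelihood Methods and Nonparametric Tests." *Journal of the American Statistical Association* 73.

Ketz, P. 2019. "On Asymptotic Size Distortions in the Random Coefficients Logit Model." *Journal of Econometrics* 212 (2).

Li, T. n.d. "Demand Estimation with High-Dimensional Consumer Demographics." Working paper, University of North Carolina at Chapel Hill.

Liang, K.-Y., and J. Qin 2000. "Regression Analysis under Non-Standard Situations: A Pairwise Pseudolikelihood Approach." *Journal of the Royal Statistical Society B* 62 (4).

Reiersøl, O. 1950. "Identifiability of a Linear Relation between Variables Which Are Subject to Error." *Econometrica* 18 (4).

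Rogozin, B. A. 1961. "An Estimate for Concentration Functions." *Theory of Probability and Its Applications* 6 (1).

Stefanski, L. A., and R. J. Carroll 1987. "Conditional Scores and Optimal Scores for Generalized Linear Measurement-Error Models." *Biometrika* 74 (4).

Szegő, G. 1975. *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Wu, Y., and S. Verdú 2010. "The Impact of Constellation Cardinality on Gaussian Channel Capacity." *Allerton Conference on Communication, Control, and Computing*.

Wu, Y., and P. Yang 2020. "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments." *Annals of Statistics* 48 (4).

## A Proof of Main Results

### A.1 Proof of Lemma 1

Put $u=t+\sqrt{V-q}\,\nu$. Under $\theta_q$, the utility of $j$ before the logit error is

$$\delta_j-\beta x_j+\frac{x_j^2}{2}-\frac{x_j^2}{2q}+\frac{x_ju}{q}.$$

Given $u$, the choice probability is therefore $a_j\phi_q(x_j-u)/W_q(u)$. For $q<V$, integrate over $u$ using

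$$\phi_q(x_j-u)\phi_{V-q}(u-t)=\phi_V(x_j-t)\phi_{\tau_q}(u-m_q).$$

For $q=V$, we have $u=t$ and there is nothing to integrate. □

### A.2 Proof of Lemma 2

I use the following properties here and below. We have $J^{-1/2}\le g\le1$, and $\log g$ is $\Lambda/2$-Lipschitz. Both properties pass to $G_q$. Also $\phi_\tau*G_q=G_{q+\tau}$. For fixed $\epsilon\in(0,1)$ and $q\in[1/2,2]$, splitting the convolution at $|y|=(1-\epsilon/2)\Lambda$ gives

$$G_q(u)\le J^{-c}\quad\text{on}\quad\mathcal B_\epsilon:=\{u:|u|\le(1-\epsilon)\Lambda\}. \tag{A.1}$$

**Step 1** The Gaussian tail bound gives $\mathbb P(\max_j|x_j|>\Lambda)\le C/\Lambda$. For an integer $n$, let $I_n=[n,n+1)$ and

$$D_n(y)=\sum_{j:\,n\le x_j<y}a_j-(y-n),\qquad E_n=|D_n(n+1)|+\int_{I_n}|D_n(y)|\,dy .$$

For $y\in[n,n+1]$, the sum over inside products has mean $y-n$ and variance at most $C/(J\inf_{I_n}\phi)$. The outside option has $a_0\le C/J$. Hence $\mathbb EE_n\le C\sup_{I_n}g$.

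By Markov's inequality, $E_n\le\Lambda^2\mathbb EE_n$ for all $|n|\le\Lambda+1$ with probability $1-O(1/\Lambda)$. If $\max_j|x_j|\le\Lambda$, every other $I_n$ contains no product, and there $E_n\le2$ and $g=1$. Thus, in typical markets,

$$E_n\lesssim\inf_{I_n}g\quad\text{for every }n.$$

This proves part 1.

**Step 2** Let $f(y)=\partial_u^l\phi_q(y-u)$. Integration by parts on each $I_n$ gives

$$|\partial_u^l(W_q(u)-1)|\le\sum_nE_n\sup_{I_n}(|f|+|f'|).$$

If $|n-u|\le3\Lambda$, the supremum is $\lesssim\inf_{y\in I_n}\phi_q(y-u)$. These terms sum to $\lesssim G_q(u)$. The remaining terms sum to $\lesssim J^{-1}\le G_q(u)$. This proves part 2.

**Step 3** Partition $[-\Lambda,\Lambda]$ into intervals with lengths in $[1/2,1]$. Each such interval $I$ has $J\,\mathbb P(x_1\in I)\ge ce^{\Lambda/4}$. By Chebyshev's inequality and a union bound, in typical markets each contains at least $J\,\mathbb P(x_1\in I)/4$ products with $\xi_j\ge\mu$. Therefore

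$$\sum_{x_j\in I}a_j\ge \frac{c\,\mathbb P(x_1\in I)}{\sup_I\phi}\gtrsim1 .$$

Keeping only the interval nearest to $u$ in the sum defining $W_1(u)$ proves part 3. □

On the event of Lemma 2, we also have, for $q\in[1/2,2]$ and $l\le5$,

$$\sup_uW_q(u)\lesssim1,\qquad |W_q^{(l)}(u)|\le C(\Lambda+|u|)^l\,W_q(u). \tag{A.2}$$

The first bound follows from part 2, and the second from differentiating term by term.

### A.3 Proof of Theorem 1

Work on the event of Lemma 2, and let $q\in[1-1/\Lambda,1)$. Let $\mathcal I(q)$ be the Fisher information of one consumer along $\theta_q$. I show that $\mathcal I(q)\lesssim J^{-\alpha}$, uniformly in $q$.

**Step 1** (The score.) Write $W=W_q$, and let $F$ be the last factor in (2.1). Since $\partial_qW=W''/2$,

$$\partial_qF=\phi_{\tau_q}*\left[-\frac{W''}{2W^2}-\frac{x_j-t}{V}(W^{-1})'+\frac{V-2q}{2V}(W^{-1})''\right](m_q).$$

Differentiation under the integral is justified by (A.2), $W(u)\ge a_0\phi_q(u)$ and $\tau_q<q$.

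The conditional density of $u$ given $(j,t)$ is $\phi_{\tau_q}(u-m_q)/(W(u)F)$. With $h=|W'/W|+|W'/W|^2+|W''/W|$, it follows that

$$|\partial_q\log p_j|\le C(1+|x_j-t|)\,\mathbb E[h(u)\mid j,t].$$

Because $\alpha_0<1/S$, we can fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2/S\ge\alpha_0$. Split $h$ into its parts outside and inside $\mathcal B_\epsilon$. It suffices to bound their contributions to $\mathcal I(q)$ separately.

**Step 2** (Extreme tastes.) The pair $(t,u)$ is Gaussian, and $u\sim N(\beta,S+1-q)$. By conditional Jensen and (A.2), the first contribution is at most

$$C\,\mathbb E\left[(\Lambda+|t|)^2(\Lambda+|u|)^4\,1\{u\notin\mathcal B_\epsilon\}\right]\lesssim J^{-(1-\epsilon)^2/S}\le J^{-\alpha}.$$

Here and below, changing an exponent of $J$ by $O(1/\Lambda)$ costs only a factor $e^{O(\Lambda)}$.

**Step 3** (Other tastes.) On $\mathcal B_\epsilon$, Lemma 2 and (A.1) give $W\ge1/2$ and $h/W\lesssim G_q$. Also $1/F\le\sup W\lesssim1$. Hence

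$$p_j\cdot\big(\mathbb E[h1_{\mathcal B_\epsilon}\mid j,t]\big)^2\lesssim a_j\,\phi_V(x_j-t)\,G_{q+\tau_q}(m_q)^2 .$$

For a large constant $C_1$, values $|t|>C_1\Lambda$ contribute at most $J^{-1}$, because $h\le C\Lambda^2$ on $\mathcal B_\epsilon$.

For the other values of $t$, we have $(1+|x_j-t|)^2\lesssim1$. Moreover, as a function of $x$, the product $\phi_V(x-t)G_{q+\tau_q}(m_q)^2$ varies by a factor $\lesssim1$ on each unit interval that contains a product. Part 1 of Lemma 2 therefore bounds the sum over $j$ by an integral over $x$. The contribution is

$$\lesssim\mathbb E\,G_{q+\tau_q}(m)^2,\qquad m\sim N(\beta,Q_q),\quad Q_q=r^2+(V-q)^2/V .$$

Put $\alpha_q=2/(2Q_q+q+\tau_q)$. Since $2Q_1+1+\tau_1=2S+1/V$, we have $\alpha_q=\alpha_0+O(1/\Lambda)$. Minkowski's integral inequality gives

$$\big(\mathbb E\,G_{q+\tau_q}(m)^2\big)^{1/2}\le\int g(y)\big(\mathbb E\,\phi_{q+\tau_q}(y-m)^2\big)^{1/2}dy\le C\int g(y)\,e^{-\alpha_q(y-\beta)^2/4}\,dy .$$

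For $|y|\le\Lambda$, the last integrand is

$$\lesssim J^{-1/2}e^{(1-\alpha_0)y^2/4}\le J^{-\alpha/2}.$$

The integral over $|y|>\Lambda$ is $\lesssim J^{-\alpha_0/2}$. Thus $\mathcal I(q)\lesssim J^{-\alpha}$.

**Step 4** (Two points.) The $L^2$ distance between the square roots of the one-consumer densities at $\theta$ and $\theta_q$ is at most $\frac12\int_q^1\sqrt{\mathcal I}$. Squared Hellinger distance is subadditive over independent observations, so

$$\mathrm{TV}(P_\theta^N,P_{\theta_q}^N)\lesssim(1-q)\sqrt{N/J^\alpha}. \tag{A.3}$$

Take $1-q=\Delta$ with $C$ large, and let $\theta'=\theta_q$. Then $v_q-v\ge1-q$, and all components of the parameter move by $O(\Lambda^2\Delta)$. In particular, $\theta'\in\Theta$ for large $J$.

A valid interval contains both $v$ and $v'$ with $P_\theta^N$-probability at least $0.9-e^{-\Lambda}$. The statement about estimators follows because the two error probabilities of any test sum to at least $1-\mathrm{TV}$. □

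### A.4 Proof of Corollary 1

Take $1-q=e^{-C\Lambda}(J+N/J^\alpha)^{-1/2}$ with $C$ large. By (A.3), generating consumers from $\theta_q$ instead of $\theta$ changes the law of all observed data by $o(1)$ in total variation.

The resulting law is that of the model $(\beta/q,\Pi/q,v_q)$, except that each $\xi_j$ is shifted by $-(q^{-1}-1)x_j^2/2$. Removing this shift changes the law of $(x_j,P_j,\xi_j)_{j\le J}$ by Kullback–Leibler divergence

$$\frac{3J(q^{-1}-1)^2}{8\,\mathrm{Var}(\xi_1\mid P_1)}\to0 .$$

Pinsker's inequality and data processing finish the proof. □

### A.5 Proof of Lemma 3

For $b\sim N(rz,v)$, completing the square gives

$$\mathbb E[e^{xb}f(b)]=e^{rxz+vx^2/2}\,\mathbb Ef(b+vx).$$

Taking $f=1/Z$ proves (4.1). After substituting $z=y-kx_j$, the argument of $K$ is $ry$, and the only term involving both $j$ and $y$ is $(k+r)x_jy$.

The derivatives $(\log Z)'$ and $(\log Z)''$ are the mean and variance of $x_j$ under logit probabilities. Let $\mathbb E_*$ denote expectation under the Gaussian law in $\phi_v*Z^{-1}$, reweighted by $1/Z$. Then

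$$K'=-\mathbb E_*(\log Z)',\qquad K''=\mathrm{Var}_*\big((\log Z)'\big)-\mathbb E_*(\log Z)'' .$$

The first expression is at most $\bar x$ in absolute value. Both terms in the second lie in $[0,\bar x^2]$. □

### A.6 Proof of Theorem 2

**Step 1** (Reduction to one demographic.) Gaussian integration by parts gives $\mathbb E[XL]=\gamma\Pi$, where $\gamma=\mathbb E(\log Z)''(b)\ge0$. Each coordinate of $XL$ is sub-Gaussian at scale $\bar x$. With probability at least $1-1/N$, every coordinate of the sample mean therefore has error at most $C\bar x\sqrt{\log(dN)/N}$.

On the union of the supports of $\hat\eta$ and $\Pi$, the vector $\hat\eta$ is a best $s$-sparse approximation to the sample mean. So $\|\hat\eta-\gamma\Pi\|_2$ is at most $2\sqrt{2s}$ times the largest coordinate error. For large $C_0$, this gives

$$\|\hat\eta-\gamma\Pi\|_2\le\hat\epsilon\|\hat\eta\|_2 .$$

If $\hat\epsilon\le1/2$, the angle between $\hat\eta$ and $\Pi$ is acute and has sine at most $\hat\epsilon$.

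Condition on the first half of the sample. The part of $L'\Pi$ orthogonal to $z$ is an independent normal variable. The second half thus follows the model of Lemma 3 exactly, with parameters satisfying

$$r\sqrt{1-\hat\epsilon^2}\le\tilde r\le r,\qquad \tilde v=v+r^2-\tilde r^2\in[v,v+B^2\hat\epsilon^2]. \tag{A.4}$$

In particular, $\tilde r\in[1/(2B),B]$ and $\tilde k=\tilde v/\tilde r\le4B^3$. From now on, $K$ is computed with $\tilde v$.

**Step 2** (The mean of $T$.) Fix a candidate and a window. Condition on all choices and on which consumers have $y_i\in[y^\circ,y^\circ+w)$. The pairs are then determined, and the $y_i$ are independent.

By (4.1), the log density of $y$ for a buyer of characteristic $x$ is, up to a function of $x$,

$$-y^2/2+(k'+\tilde r)xy+K\big(\tilde r[y-(k'-\tilde k)x]\big).$$

Its mixed partial derivative is $k'+r'+\Gamma$, where

$$\Gamma(x,y)=\tilde r-r'-(k'-\tilde k)\,\tilde r^2K''\big(\tilde r[y-(k'-\tilde k)x]\big). \tag{A.5}$$

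Given the unordered pair of values $y^-<y^+$, the log odds of $y_i>y_{i'}$ are therefore

$$(k'+r')(X_i-X_{i'})(y^+-y^-)+\int_{X_{i'}}^{X_i}\int_{y^-}^{y^+}\Gamma\,dy\,dx . \tag{A.6}$$

Let $\bar T$ be the conditional mean of $T$ given the choices and window memberships. Its summands are conditionally independent and lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-1/(2N)$,

$$|T-\bar T|\le\sqrt{2M\lambda}\quad\text{for all candidates and windows}. \tag{A.7}$$

**Step 3** (Coverage.) At the candidate nearest to $(\tilde k,\tilde r)$, Lemma 3 gives $|\Gamma|\le1/N$. The region of integration in (A.6) has area at most $3$, and $\Psi'\le1/4$. Hence $|\bar T|\le1$, and this candidate survives on the event (A.7). It satisfies $|k'r'-\tilde v|\le3B/N$. Together with (A.4), this proves (a).

**Step 4** (Gaussian markets.) We have

$$Z(b)=A^{-1}e^{(\beta+b)^2/2}\,W_1(\beta+b). \tag{A.8}$$

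By Lemma 2, $(\log Z)''\ge1/2$ on $[-1,1]$ for large $J$. Hence $\gamma\ge c$.

Let $w$ be the width in Lemma 5 below. We may assume that $s\log(dN)/N\le e^{-C_3\Lambda}$ for a large constant $C_3$, since otherwise (b) follows from $\mathrm{length}(\mathcal C)\le B$. Then

$$\hat\epsilon^2\le C\Lambda^2s\log(dN)/N,\qquad |\tilde r-r|+|\tilde v-v|\le w,\qquad w\ge N^{-1/2}.$$

Since $\lambda\le C\log(N\bar x)$, Lemmas 4 and 5 show that every surviving candidate has $|k'r'-\tilde v|\lesssim\sqrt{J^\alpha\log N/N}$. The failure probabilities in Step 1 and Lemma 4 sum to $2/N$. This proves (b).

**Step 5** (Bounded markets.) Almost surely, $Z/J$ and its derivatives converge locally uniformly to those of $Z_\infty(b)=\mathbb Ee^{\xi_1+(\beta+b)x_1}$. Also, eventually $J|(Z^{-1})^{(l)}(b)|\le Ce^{C|b|}$ for $l\le3$. By dominated convergence, $K+\log J$ and its first three derivatives converge to those of $K_\infty=\log(\phi_{\tilde v}*Z_\infty^{-1})$. The convergence is locally uniform in $(b,\tilde v)$, and the limits are jointly continuous.

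Suppose that $K_\infty'''\equiv0$ at $\tilde v=v$. Since $K_\infty'$ is bounded, $K_\infty$ is then affine. For any interval $I$ of positive probability, Jensen's inequality gives

$$Z_\infty(b)^{-1}\le C_I\exp\{-b\,\mathbb E[x_1\mid x_1\in I]\}\quad\text{for all }b\in\mathbb R .$$

The same bound, with another constant, holds for $e^{K_\infty(b)}$. The slope of $K_\infty$ must therefore equal $-\mathbb E[x_1\mid x_1\in I]$ for every such $I$, which is impossible.

So $K_\infty'''(b_*)\ne0$ for some $b_*$. Choose $x_*$ in the interior of an interval on which the density is bounded below, and set $z_*=(b_*-vx_*)/r$. By (4.1) and the law of large numbers, the two numbered conditions of Lemma 4 hold in typical markets with constant $w,\kappa,\pi$, for all $(\tilde r,\tilde v)$ near $(r,v)$. Also $\gamma\ge c$ and $\bar x\le C$. Repeating Step 4 with constants in place of $e^{C\Lambda}$ proves (c). □

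### A.7 Proof of Theorem 3

I use the following classical facts about the $n$-point rule with nodes $\zeta_j$ and weights $\gamma_j$ (Szegő, 1975). The rule is symmetric, and $|\zeta_j|\le2\sqrt n$. By the Gaussian quadrature remainder formula, its even moments never exceed those of $N(0,1)$. Its weights satisfy $1/\gamma_j=\sum_{l<n}\mathrm{He}_l(\zeta_j)^2/l!$, where $\mathrm{He}_l$ are the probabilists' Hermite polynomials. Cramér's inequality $|\mathrm{He}_l(\zeta)|\le1.09\sqrt{l!}\,e^{\zeta^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17) then gives $\gamma_j\ge e^{-2n}/(2n)$.

**Step 1** Let $n=J+1$. Apply Lemma 1 with $\beta=0$ and $a_j=\gamma_j/\phi(x_j)$, and take $\theta'=\theta_V$. The sum $W_q(u)$ is the quadrature rule applied to $f(x)=\phi_q(x-u)/\phi(x)$, whose Gaussian expectation is one. The even part of $f$ is

$$q^{-1/2}e^{-u^2/(2q)}\,e^{(1-1/q)x^2/2}\cosh(ux/q).$$

For $q\ge1$, its Taylor coefficients are nonnegative, so $W_q\le1$.

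By (2.1), the choice probabilities under both $\theta$ and $\theta'$ are at least $a_j\phi_V(x_j-t)$. These numbers sum to $W_V(t)$, so

$$\mathrm{TV}(P_\theta^N,P_{\theta'}^N)\le N\,\mathbb E[1-W_V(t)]. \tag{A.9}$$

For $t\sim N(0,r^2)$, we have $\mathbb EW_V(t)=W_{1+S}(0)$. Put $\rho=S/(1+S)$ and $c_l=\binom{2l}{l}4^{-l}$. Exactness of the rule through degree $2n-1$ gives

$$1-W_{1+S}(0)\le\sqrt{1-\rho}\sum_{l\ge n}c_l\rho^l\le\rho^n .$$

The last step uses that $c_l$ decreases and that $\sum_{l\ge0}c_l\rho^l=(1-\rho)^{-1/2}$. This proves (a).

**Step 2** Let $n$ be the largest odd integer not exceeding $\frac13\log J$. Split node $l$ into $n_l$ identical alternatives, each with characteristic $\zeta_l/(2\sqrt n)$ and weight $\gamma_l/n_l$. Choose the integers $n_l$ so that $\sum_ln_l=J+1$ and $|n_l-(J+1)\gamma_l|\le1$. One copy of the zero node is the outside option, and $e^{\delta_j}$ is proportional to the weight of $j$.

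Since $J\min_l\gamma_l\to\infty$, all weights are $(1+o(1))/J$. Hence $\max_j|\delta_j|\to0$, and the variance of the characteristic is $(1+o(1))/(4n)$.

In the units of $\zeta$, the taste variance is $v_n=v/(4n)$ and the index satisfies $t^2\le r^2/(4n)$. Take the plain logit of Step 1 in these units. In the original units it has

$$\delta_j'=\delta_j+\frac{vx_j^2}{2(1+v_n)},\qquad \Pi'=\frac{\Pi}{1+v_n}.$$

Mean utilities, characteristics and indices are bounded under both parameters. So all choice probabilities lie in $[c/J,C/J]$.

Splitting nodes does not change $W_q$, so (A.9) still applies, with $V$ replaced by $1+v_n$. Let $f(\zeta)=\phi_{1+v_n}(\zeta-t)/\phi(\zeta)=\sum_lf_l\zeta^l$, and set $\chi=n/S$, which exceeds one for large $J$. Since $\chi v_n\le1/4$ and $\chi t^2\le1/4$, for standard normal $\nu$,

$$1-W_{1+v_n}(t)\le\sum_{l\ge n}f_{2l}\,\mathbb E\nu^{2l}\le\chi^{-n}\,\mathbb Ef(\sqrt\chi\,\nu)\le\chi^{-n}\,\mathbb Ee^{\nu^2/8+\nu/2}\le2(S/n)^n .$$

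The right side is at most $J^{-c\log\log J}$. This proves (b). □

## B Auxiliary Results

### B.1 Length of the Interval

**Lemma 4.** *In the setting of Steps 1–2 of Section A.6, let $w$ be one of the widths in Algorithm 1. Let $(x_*,z_*)$ satisfy $w(\bar x+|z_*|)\le1$, and put $x^\circ=w\lfloor x_*/w\rfloor$. Set $D_0=\lceil3+24B^3\rceil$ and $D=2BD_0$. Suppose that, for some $\kappa,\pi\in(0,1]$:*

1. *$|K'''(b)|\ge\kappa$ whenever $|b-\tilde rz_*-\tilde vx_*|\le Dw$.*
2. *$\sum_{j:x_j\in I}p(j,z)\ge\pi$ whenever $|z-z_*|\le Dw$ and $I$ is $[x^\circ,x^\circ+w)$ or $[x^\circ+2w,x^\circ+3w)$.*

*Then, with conditional probability at least $1-1/N$, every surviving candidate satisfies*

$$|k'r'-\tilde v|\le\frac{C\bar x^2}{w^4\kappa}\sqrt{\frac{\lambda}{N\pi}},$$

*where $C$ depends only on $B$.*

*Proof.* The left side is bounded. We may therefore assume that $N$ is large and $n\pi w\ge8\lambda$.

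Fix a candidate, and let $y^\circ=w\lfloor(z_*+k'x_*)/w\rfloor$. Consider the two windows corresponding to the rectangles

$$R_1=[x^\circ,x^\circ+3w]\times[y^\circ,y^\circ+w],\qquad R_2=R_1+(0,D_0w).$$

Condition 2 implies $|x_*|\le\bar x+1$. The positions of these windows are thus $O(\sqrt N)$, and the algorithm uses both.

On $R_1$, the argument of $K''$ in (A.5) is within $\tilde r(1+12B^3)w$ of $\tilde rz_*+\tilde vx_*$. On $R_2$, it is shifted by $\tilde rD_0w$. The two ranges lie in the interval of condition 1 and are at least $\tilde rw$ apart. Also $|y-k'x-z_*|\le Dw$ on both rectangles.

By condition 2, each group of consumers in these windows has probability at least $\pi w$. Chernoff's inequality and a union bound give $M\ge n\pi w/2$ for both windows and all candidates, except with probability $2He^{-\lambda}=1/(2N)$. Work on this event and on (A.7).

On these windows, $|\partial_z\log p(j,z)|\le|z|+2B\bar x\le C/w$. The conditional density of each $y_i$ is thus within constant factors of the uniform density. Hence the conditional mean of $|y_i-y_{i'}|$ is at least $cw$. In addition, $X_i-X_{i'}\ge w$. Both terms in (A.6) are bounded by $C\bar x^2w^2\le C$, and $\Psi'\ge c$ on that range.

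If $\Gamma$ has no zero on $R_l$, it has constant sign there, and (A.6) gives

$$|\bar T|\ge cMw^2\min_{R_l}|\Gamma| .$$

If $\Gamma$ has a zero, this inequality is trivial. A surviving candidate has $|\bar T|\le2\sqrt{2M\lambda}+1$. Consequently,

$$\min_{R_l}|\Gamma|\le\varepsilon_N:=Cw^{-5/2}\sqrt{\lambda/(N\pi)},\qquad l=1,2 .$$

Subtract the values of (A.5) at the two minimizers. Condition 1 gives

$$|k'-\tilde k|\,\tilde r^3\kappa w\le2\varepsilon_N .$$

Using (A.5) once more gives $|r'-\tilde r|\le\varepsilon_N+|k'-\tilde k|B^2\bar x^2$. Since $\tilde v=\tilde k\tilde r$, the claim follows. □

### B.2 Curvature in a Gaussian Market

**Lemma 5.** *Under Assumptions 1 and 2, there are nonrandom $x_*,z_*$, a dyadic width $w\gtrsim1$ with $w(\Lambda+|z_*|)\le1$, and $\kappa,\pi\in(0,1]$ with $\pi\kappa^2\gtrsim J^{-\alpha}$, such that the following holds in typical markets. Conditions 1 and 2 of Lemma 4 are satisfied for all $\tilde r$ and $\tilde v\ge0$ with $|\tilde r-r|+|\tilde v-v|\le w$.*

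*Proof.* Put $\tau=v/V$ and $Q=r^2+v^2/V$, so that $\alpha_0=2/(2Q+1+\tau)$.

**Step 1** (Location.) Let $y_*=0$ if $\alpha_0\ge1$, and $y_*=\Lambda$ otherwise. Define

$$m_*=\alpha_0Qy_*,\qquad z_*=\frac{r(m_*-\beta)}{Q},\qquad x_*=\beta+\frac{S(m_*-\beta)}{Q},$$

and $\psi=g(y_*)\,\phi_{1+\tau}(y_*-m_*)$. Since $\alpha_0Q\le\alpha_0S<1$, both $|m_*|$ and $|x_*|$ are at most $(1-c)\Lambda$. Direct substitution gives

$$\frac{\beta+rz_*+vx_*}{V}=m_*,\qquad z_*^2+\frac{(x_*-\beta-rz_*)^2}{V}=\frac{(m_*-\beta)^2}{Q},\qquad \psi^2e^{-m_*^2/(2Q)}\ge cJ^{-\alpha}. \tag{B.1}$$

The function $y\mapsto(y^2-\Lambda^2)/4-(y-m_*)^2/(2+2\tau)$ is strongly concave, because $\tau<1$. Its derivative at $y_*$ is $y_*(1-\alpha_0)/2$. So $y_*$ maximizes it over $\mathbb R$ if $y_*=0$, and over $y\le\Lambda$ if $y_*=\Lambda$. In the latter case, the region $y>\Lambda$ contributes only a Gaussian tail to $G_{1+\tau}(m_*)$. In both cases,

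$$G_{1+\tau}(m_*)\le C\psi . \tag{B.2}$$

**Step 2** (The envelope is attained.) I claim that, in typical markets,

$$|W_{1+\tau}'''(m_*)|\gtrsim\psi . \tag{B.3}$$

Apart from a nonrandom $O(1/J)$ term for the outside option, $W_{1+\tau}'''(m_*)$ is the sum of the i.i.d. variables $T_j=-a_j\phi_{1+\tau}'''(x_j-m_*)$.

Suppose first that $y_*=0$. Then $JT_j$ has a fixed nondegenerate law with mean zero, and its variance is finite because $1+\tau<2$. By the central limit theorem, the sum exceeds $J^{-1/2}/\Lambda$ in absolute value with probability tending to one. This gives (B.3).

Suppose next that $y_*=\Lambda$. I use the Kolmogorov–Rogozin inequality (Rogozin, 1961): if every interval of length $\ell$ contains $T_1$ with probability at most $1-\varepsilon$, then every such interval contains $\sum_{j=1}^JT_j$ with probability at most $C/\sqrt{J\varepsilon}$.

Set $\ell=e^{-3\Lambda}\psi$. The event $\{x_1\in[\Lambda-2,\Lambda-1],\ \xi_1\ge\mu\}$ has probability at least $e^{\Lambda/2}/J$. On it, $a_1\ge ce^{-2\Lambda}$ and $|\phi_{1+\tau}'''(x_1-m_*)|\ge\psi$, so $|T_1|\ge3\ell$.

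On the other hand, $\mathbb E|T_1|\le C/J$, while $\psi\ge J^{-1+c}$ because $m_*\ge c\Lambda$. So $|T_1|\le\ell$ with probability at least $1/2$. An interval of length $\ell$ must miss one of these two ranges of values. The inequality applies with $\varepsilon=e^{\Lambda/2}/J$ and proves (B.3).

**Step 3** (Linearization.) Put $\tilde V=1+\tilde v$, $\tilde\tau=\tilde v/\tilde V$ and $F=\phi_{\tilde\tau}*W_1^{-1}$. Completing the square in (A.8) gives

$$K(b)=\text{constant}-\frac{(\beta+b)^2}{2\tilde V}+\log F\left(\frac{\beta+b}{\tilde V}\right). \tag{B.4}$$

With $R=(W_1-1)^2/W_1$, we have the exact identity

$$F=2-W_{1+\tilde\tau}+\phi_{\tilde\tau}*R .$$

I show that, uniformly over $|m-m_*|\le1$, $0\le\tilde v\le v+1$ and $l\le3$,

$$|(\phi_{\tilde\tau}*R^{(l)})(m)|\le J^{-c}\,G_{1+\tilde\tau}(m). \tag{B.5}$$

Fix $\epsilon>0$ so small that $d_m:=(1-\epsilon)\Lambda-|m|\ge0.9(\Lambda-|m|)$ for these $m$. On $\mathcal B_\epsilon$, we have $W_1\ge1/2$, and each term of $R^{(l)}$ contains at least two factors among $W_1-1$ and its derivatives. Lemma 2 and (A.1) give $|R^{(l)}|\lesssim G_1^2\le J^{-c}G_1$ there. Convolution bounds this part as required. If $\tilde\tau=0$, nothing else is needed.

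Outside $\mathcal B_\epsilon$, write $|u|=(1-\epsilon)\Lambda+a$ with $a>0$. By (A.2) and part 3 of Lemma 2,

$$|R^{(l)}(u)|\lesssim(1+a)^3e^{a^2/2+a}.$$

Since $|u-m|\ge d_m+a$ and $2\tilde\tau\le1+\tilde\tau$,

$$\phi_{\tilde\tau}(u-m)\le e^{-d_m^2/(1+\tilde\tau)}\,\phi_{\tilde\tau}(a).$$

The integral over $a$ is bounded, because $\tilde\tau$ stays away from one. This part of the convolution is therefore

$$\lesssim\exp\{-0.81(\Lambda-|m|)^2/(1+\tilde\tau)\}.$$

Integrating over $\Lambda\le|y|\le\Lambda+1$ shows that

$$G_{1+\tilde\tau}(m)\gtrsim\exp\{-0.5(\Lambda-|m|)^2/(1+\tilde\tau)\}.$$

Since $\Lambda-|m|\ge c\Lambda$, this proves (B.5).

It follows that $F-1$ and its first three derivatives at $m$ are $\lesssim G_{1+\tilde\tau}(m)\le J^{-c}$ in absolute value. Expanding the third derivative of $\log F$ gives

$$\big|(\log F)'''(m)+W_{1+\tilde\tau}'''(m)\big|\le J^{-c}\,G_{1+\tilde\tau}(m). \tag{B.6}$$

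**Step 4** (Condition 1.) Let $w$ be the largest power of two not exceeding $e^{-C_2\Lambda}$, where $C_2\ge1$. For $b$ as in condition 1, the point $m=(\beta+b)/\tilde V$ satisfies $|m-m_*|\le C\Lambda w$ by (B.1). Also $|\tilde\tau-\tau|\le w$.

Over this range, $G_{1+\tilde\tau}(m)\le C\psi$ by (B.2) and the log-Lipschitz property of $G$. Part 2 of Lemma 2 and $\partial_qW_q=W_q''/2$ then give

$$|W_{1+\tilde\tau}'''(m)-W_{1+\tau}'''(m_*)|\lesssim w\psi ,$$

with an implicit constant that does not depend on $C_2$. Choose $C_2$ so large that this difference is less than half of the lower bound in (B.3). Equations (B.4) and (B.6) now give condition 1 with $\kappa\gtrsim\psi$.

**Step 5** (Condition 2.) For either interval $I$, the sum $\sum_{j\ge1:\,x_j\in I}a_j$ has mean $w$. Its variance is at most $J^{-c}$, because $|x_*|\le(1-c)\Lambda$. By Chebyshev's inequality, it is at least $w/2$ in typical markets.

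By Lemma 1,

$$p(j,z)=a_j\,\phi(z)\,\phi_{\tilde V}(x_j-\beta-\tilde rz)\,F\left(\frac{\beta+\tilde rz+\tilde vx_j}{\tilde V}\right).$$

The last factor is at least $1/2$ by Step 3. The second identity in (B.1) then gives condition 2 with $\pi\gtrsim e^{-m_*^2/(2Q)}$. The last part of (B.1) yields $\pi\kappa^2\gtrsim J^{-\alpha}$. □
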